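# ON LOWER ROBUSTNESS UNDER A MANGASARIAN–FROMOVITZ CONDITION: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

The final theorem of Hoffmann and Geletu [4, Theorem 6.32] asserts that an extended Mangasarian–Fromovitz constraint qualification makes the solution map of a parametric semi-infinite system lower robust. We show that it is false as printed, even for polynomial data on intervals. We then prove a corrected theorem by one subsequence argument. The robust parameter set, the compact index space and the upper semi-continuous index map are retained, and no further smoothness is assumed. The index set at the reference parameter has to be closed, and the qualification has to use a jointly tangent direction and account for the motion of the index set. For finite-dimensional variables and parameters, the corrected qualification is the weakest sufficient first-order condition at a given feasible point. We also give short proofs, at full strength, of Theorems 5.1, 5.7 and 6.20 of [4].

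**Keywords:** robust set; lower robust set-valued map; marginal value function; semi-infinite system; extended Mangasarian–Fromovitz constraint qualification.

**2020 Mathematics Subject Classification:** 90C34, 49J53, 90C31.

## 1. Introduction

Robust sets and functions go back, in optimization, to the integral method of Chew and Zheng [2]. Shi, Zheng and Zhuang [10] carried these notions over to set-valued maps (SVM's). In general topology they are known as semi-open sets (Levine [8]) and quasi-continuous maps (Kempisty [7], Neubrunn [9]).

Hoffmann and Geletu [4] studied the robustness of marginal functions and of maps of the form

$$M(x)=\{y\in Y\mid G(y,x,t)\le 0\ \text{ for all } t\in B(x)\}. \tag{1}$$

Their development culminates in Theorem 6.32, which derives the lower robustness of $M(\cdot)$ from an extended Mangasarian–Fromovitz constraint qualification (EMFCQ). We regard this as the main theorem of [4]. **It cannot be proved at its printed strength, because it is false.** The present note has three aims:

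- to refute the printed statement and locate the gaps in its proof (Section 4.2);
- to give a short proof under a corrected qualification and with a closed reference index set, and to show that in finite dimensions this qualification cannot be weakened at first order (Sections 4.3 and 4.4);
- to prove, with no added hypotheses, the two marginal function theorems and the $r$-regularity theorem of [4] (Sections 3 and 4.1).

The argument in [4] relies on three lemmas about robust sets and cones, on enlargements of the index sets, and on the upper semi-continuity of the active index map. It treats inactive indices and empty index sets separately. Our proof of the corrected theorem needs none of this, and no result of [4] is used anywhere.

Several ideas are borrowed. Following a convergent sequence of violated indices is the classical device behind Danskin's theorem [3]. It is well known in generalized semi-infinite optimization that the motion of $B(x)$ must enter first-order conditions; see Jongen, Rückmann and Stein [5]. Closest to our qualification is that of Stein [11], which uses the directional derivative of the lower-level value function. The proofs in Section 3 are the arguments of Berge [1] with semi-neighborhoods in place of neighborhoods, and we claim no new idea for them. We know of no earlier correction of [4, Theorem 6.32].

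## 2. Preliminaries

**Definition 2.1** (see [4]). Let $X$ be a topological space. A set $S\subset X$ is *robust* if $S\subset\operatorname{cl}\operatorname{int}S$. It is a *semi-neighborhood* (SNH) of $\bar x$ if $\bar x\in S\cap\operatorname{cl}\operatorname{int}S$.

For $M:X\rightrightarrows Y$ and $V\subset Y$ put

$$M^{-1}(V)=\{x\mid M(x)\cap V\ne\emptyset\},\qquad M^{+}(V)=\{x\mid M(x)\subset V\}.$$

**Definition 2.2** (see [4]). The map $M(\cdot)$ is *lower robust* (l.r.) at $\bar x$ if $M^{-1}(V)$ is a SNH of $\bar x$ for each open $V$ meeting $M(\bar x)$. It is *upper robust* (u.r.) at $\bar x$ if $M^+(V)$ is a SNH of $\bar x$ for each open $V\supset M(\bar x)$. With neighborhoods instead of SNH's, these are lower and upper semi-continuity (l.s.c., u.s.c.). A function $f$ is *u.r.* at $\bar x$ if $[f\le c]$ is a SNH of $\bar x$ for each real $c>f(\bar x)$.

**Lemma 2.3.** *Let $S$ be a SNH of $\bar x$ in $X$.*

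1. *If $U$ is a neighborhood of $\bar x$, every set containing $U\cap S$ is a SNH of $\bar x$.*
2. *If $X$ is a robust subset of a space $Z$, then $S$ is a SNH of $\bar x$ in $Z$.*

**Proof.** We use the inclusion $O\cap\operatorname{cl}D\subset\operatorname{cl}(O\cap D)$, valid for open $O$. Taking $O=\operatorname{int}U$ and $D=\operatorname{int}S$ gives the first claim. For the second, write $\operatorname{int}_XS=O\cap X$ with $O$ open in $Z$. Then, in $Z$,

$$O\cap X\subset O\cap\operatorname{cl}\operatorname{int}X\subset\operatorname{cl}(O\cap\operatorname{int}X)\subset\operatorname{cl}\operatorname{int}S,$$

and $\bar x\in\operatorname{cl}(O\cap X)$. ∎

Sections 3 and 4.1 also use the *tube lemma* [6, Chapter 5]: if $K$ is compact and an open subset of a product space contains $\{\bar x\}\times K$, then it contains $U\times V$ for some open $U\ni\bar x$ and $V\supset K$.

For a subset $Z$ of a normed space and $\bar z\in Z$, the *tangential* (contingent) *cone* $\mathcal T(Z,\bar z)$ consists of all limits of $(z_n-\bar z)/s_n$ with $z_n\in Z$ and $0<s_n\to0$.

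## 3. Marginal value functions

**Theorem 3.1** (upper robustness of infimum and supremum; [4, Theorems 5.1 and 5.7]). *Let $X,Y$ be topological spaces and $M:X\rightrightarrows Y$. Let $\psi:X\times Y\to\mathbb R$ be u.s.c. at each point of $\{\bar x\}\times M(\bar x)$.*

1. *If $M(\cdot)$ is l.r. at $\bar x$, then $\varphi(x)=\inf_{y\in M(x)}\psi(x,y)$ is u.r. at $\bar x$.*
2. *If $M(\cdot)$ is u.r. at $\bar x$ and $M(\bar x)$ is compact, then $\phi(x)=\sup_{y\in M(x)}\psi(x,y)$ is u.r. at $\bar x$.*

**Proof.** If $\varphi(\bar x)<c$, then $[\psi<c]$ contains an open box $U\times V$ with $\bar x\in U$ and $V\cap M(\bar x)\neq\emptyset$. Hence $U\cap M^{-1}(V)\subset[\varphi\le c]$.

If $\phi(\bar x)<c$, the tube lemma, applied to $\operatorname{int}[\psi<c]$, gives such a box with $V\supset M(\bar x)$. Hence $U\cap M^+(V)\subset[\phi\le c]$. In both cases Lemma 2.3(1) applies. ∎

## 4. Robustness of SVM's defined by inequalities

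From now on $G:Y\times X\times T\to\mathbb R$ and $B:X\rightrightarrows T$, and $M(\cdot)$ is given by (1). We write $a^+=\max\{a,0\}$. A supremum of positive parts over the empty set is $0$.

### 4.1. Lower robustness under $r$-regularity

**Theorem 4.1** ([4, Theorem 6.20]). *Let $X,Y$ be normed spaces, $T$ a topological space and $G$ u.s.c. Let $X$ be partitioned into robust sets $X_i$, on each of which $B(\cdot)$ is compact-valued and u.s.c. in the relative topology. Suppose that for all $i$, $\bar x\in X_i$ and $\bar y\in M(\bar x)$ there are a SNH $S$ of $\bar x$ in $X_i$ and a non-decreasing $r:\mathbb R_+\to\mathbb R_+$, with $r(\delta)\to0$ as $\delta\to0$, such that*

$$\operatorname{dist}(\bar y,M(x))\le r\Big(\sup_{t\in B(x)}G(\bar y,x,t)^+\Big)\quad\text{for all }x\in S.$$

*Then $M(\cdot)$ is l.r. on $X$.*

**Proof.** Let $V$ be the open $\varepsilon$-ball about $\bar y$, and take $\delta>0$ with $r(\delta)<\varepsilon$. By the tube lemma, $G(\bar y,\cdot,\cdot)<\delta$ on an open box $U\times W\supset\{\bar x\}\times B(\bar x)$. Thus $S\cap U\cap B^+(W)\subset M^{-1}(V)$. By Lemma 2.3, the left-hand side is a SNH of $\bar x$ in $X_i$, hence in $X$. ∎

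### 4.2. The printed theorem and three counterexamples

Fix $\bar x\in X$ and $\bar y\in M(\bar x)$. Write $z=(y,x)$ and $\bar z=(\bar y,\bar x)$, and let

$$A=\{t\in B(\bar x)\mid G(\bar z,t)=0\}$$

be the active index set. We work under the following assumptions.

**Assumption (A).** $X$ and $Y$ are subsets of normed spaces, $X$ is robust, $T$ is a compact metric space, and $B(\cdot)$ is u.s.c. on $X$.

**Assumption (B).** $G$ is u.s.c. at each point of $\{\bar z\}\times T$. On some open set $N$ with $A\subset N\subset T$ there is a norm-continuous family $t\mapsto L_t$ of bounded linear functionals such that

$$G(z,t)=G(\bar z,t)+L_t(z-\bar z)+o(\|z-\bar z\|)\qquad(z\to\bar z), \tag{2}$$

uniformly for $t$ in compact subsets of $N$.

**Assumption (C).** $B(\bar x)$ is closed.

The hypotheses of [4, Theorem 6.32] imply (A), and (B) for each $\bar y\in M(\bar x)$, with $L_t=D_zG(\bar z,t)$. Assumption (C) is used in the proof there but is not stated. Apart from continuity and differentiability requirements, the (EMFCQ) of [4, Definition 6.31] asks for directions

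$$\eta\in\mathcal T(Y,\bar y),\quad\xi\in\mathcal T(X,\bar x)\quad\text{with}\quad L_t(\eta,\xi)<0\ \text{ for all }t\in A. \tag{3}$$

The printed theorem claims that $M(\cdot)$ is l.r. at $\bar x$ if this holds for every $\bar y\in M(\bar x)$.

In the following examples $\bar x=0$ and $G$ is polynomial in $(y,x)$. Every hypothesis of the printed theorem holds, and its conclusion fails.

**Example 4.2** (a moving index set). Let $X=Y=T=[-1,1]$ and

$$B(x)=\{x\},\qquad G(y,x,t)=t-x+x^2y.$$

The only constraint is $x^2y\le0$. Hence $M(0)=[-1,1]$, and $M(x)=[-1,0]$ for $x\neq0$. At every $(\bar y,0)$ we have $A=\{0\}$ and $L_0(\eta,\xi)=-\xi$, so (3) holds with $(\eta,\xi)=(0,1)$. But $M^{-1}((0,1])=\{0\}$ is not a SNH of $0$.

The gap in [4] is the Taylor step. It is applied on a $\delta$-enlargement of the active set, whereas $G(\bar z,t)\le0$ is known only for $t\in B(\bar x)$.

**Example 4.3** (directions tangent at different scales). Put $a_n=16^{-n}$ and

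$$X=\{0\}\cup\bigcup_{n\ge1}[a_n,2a_n],\qquad Y=\{0\}\cup\{5a_n\mid n\ge1\}.$$

The set $X$ is robust. Let $B(x)\equiv T=\{1,2\}$, $G(y,x,1)=x-2y$ and $G(y,x,2)=y-2x$. Then $M(0)=\{0\}$, and (3) holds with $\eta=\xi=1$. For $x\in[a_n,2a_n]$ the constraints force $y\in[a_n/2,4a_n]$, an interval that misses $Y$. Hence $M^{-1}(Y)=\{0\}$, which is not a SNH of $0$ in $X$.

Here $(\eta,\xi)\notin\mathcal T(Y\times X,\bar z)$. The example also refutes the finite version [4, Theorem 6.29].

**Example 4.4** (a non-closed index set). Let $X=Y=[-1,1]$, $T=[0,1]$, $B(x)\equiv(0,1]$ and $G(y,x,t)=x^2y-t$. Then $A=\emptyset$, so (3) holds with $\eta=\xi=0$. The map $M(\cdot)$ is that of Example 4.2.

### 4.3. The corrected theorem

**Definition 4.5** (corrected qualification). Condition **(Q)** holds at $\bar z$ if there are points $z_n=(y_n,x_n)\in Y\times X$, numbers $0<s_n\to0$ with $(z_n-\bar z)/s_n\to d$, and a continuous function $\kappa:T\to\mathbb R$ such that

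- (a) $L_td+\kappa(t)<0$ for all $t\in A$;
- (b) $G(\bar z,t)<\kappa(t)s_n$ for all $t\in B(x_n)$ and all $n$.

Thus $\kappa$ bounds the rate at which the motion of the index set alone raises the constraints, with $G$ frozen at $\bar z$. The decrease along $d$ has to exceed that rate. A constant $\kappa$ is enough for Corollary 4.7 below.

**Theorem 4.6** (lower robustness). *Assume (A), (B), (C) and (Q) at $\bar z$. Then $M^{-1}(V)$ is a SNH of $\bar x$ for every neighborhood $V$ of $\bar y$, both in $X$ and in the surrounding normed space. In particular, if these assumptions hold for all $\bar y\in M(\bar x)$, then $M(\cdot)$ is l.r. at $\bar x$.*

**Proof.** We claim that

$$x_n\in\operatorname{int}_XM^{-1}(\{y_n\})\quad\text{for all large }n. \tag{4}$$

This suffices, because $x_n\to\bar x\in M^{-1}(V)$ and $y_n\in V$ for large $n$. Lemma 2.3(2) then passes from $X$ to the surrounding space.

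Suppose that (4) fails along a subsequence. The set $\{t\mid G(\bar z,t)<\kappa(t)s_n\}$ is open and contains $B(x_n)$, so it contains $B(x)$ for all $x$ near $x_n$. Hence there are $z_n'=(y_n,x_n')$ with $\|x_n'-x_n\|<s_n^2$, and $t_n\in B(x_n')$, such that

$$G(z_n',t_n)>0,\qquad G(\bar z,t_n)<\kappa(t_n)s_n .$$

Note that $(z_n'-\bar z)/s_n\to d$. Since $T$ is compact, we may assume $t_n\to t$. Upper semi-continuity of $B(\cdot)$ and (C) give $t\in B(\bar x)$, and upper semi-continuity of $G$ gives $G(\bar z,t)\ge0$. So $t\in A$.

A tail of $(t_n)$, together with $t$, is a compact subset of $N$. Therefore (2) yields

$$-\kappa(t_n)<\frac{G(z_n',t_n)-G(\bar z,t_n)}{s_n}\longrightarrow L_td .$$

Thus $L_td+\kappa(t)\ge0$, contrary to (a). ∎

We next give conditions under which the original qualification (3) is enough.

**Corollary 4.7.** *Assume (A) and (C). For each $\bar y\in M(\bar x)$ assume (B), (3) and one of the following:*

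1. *$\xi=0$;*
2. *$(\eta,\xi)\in\mathcal T(Y\times X,\bar z)$ and $\sup_{t\in B(x)}G(\bar z,t)^+=o(\|x-\bar x\|)$ as $x\to\bar x$.*

*Then $M(\cdot)$ is l.r. at $\bar x$. If the first case occurs for every $\bar y$, then $M(\cdot)$ is l.s.c. at $\bar x$.*

**Proof.** Put $d=(\eta,\xi)$. The set $A=\{t\in B(\bar x)\mid G(\bar z,t)\ge0\}$ is compact, so (a) holds with a constant $\kappa>0$. Choose $z_n,s_n$ with $(z_n-\bar z)/s_n\to d$, taking $x_n=\bar x$ in the first case. In both cases $\sup_{t\in B(x_n)}G(\bar z,t)^+=o(s_n)$, so (b) holds after finitely many terms are discarded. Now apply Theorem 4.6. When $x_n=\bar x$, (4) gives lower semi-continuity. ∎

**Remark 4.8.** Joint tangency in the second case is automatic if $Y$ is convex or $\bar y\in\operatorname{int}Y$. Indeed, $\operatorname{dist}(\bar y+s\eta,Y)=o(s)$ as $s\downarrow0$; for convex $Y$ this follows from the monotonicity of the quotient by $s$. One can therefore use the numbers $s_n$ belonging to $\xi$. The same holds with $X$ and $Y$ interchanged.

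The $o$-condition is automatic if $B(x)\subset B(\bar x)$ near $\bar x$, in particular if $B(\cdot)$ is constant or $T$ is finite.

**Remark 4.9** (the finite case). For finitely many constraints $h_i(x,y)\le0$, $i\in I$, take $B(x)\equiv T=I$ and $G(y,x,i)=h_i(x,y)$. Assumption (B) holds if the active $h_i$ are Fréchet differentiable at the reference point and the others are continuous there. Corollary 4.7 thus proves [4, Theorem 6.29] whenever its two directions are jointly tangent.

### 4.4. Sharpness of the qualification

Assumption (C) cannot be dropped from Theorem 4.6: in Example 4.4, (Q) holds with $z_n=\bar z$ and $\kappa=1$. The next result, which is not needed for the theorem, shows that in finite dimensions (Q) asks for no more than it must.

**Proposition 4.10.** *Assume (A), (B) and (C). Let $X$ and $Y$ lie in finite-dimensional spaces, and let $\bar x$ not be isolated in $X$. If (Q) fails at $\bar z$, there is a continuous $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(s)=o(s)$ such that the map $\widetilde M(\cdot)$ defined by*

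$$\widetilde G(z,t)=G(z,t)+\omega(\|z-\bar z\|)$$

*violates the conclusion of Theorem 4.6 at $\bar z$.*

**Proof.** Put $m(z)=\sup_{t\in B(x)}G(z,t)$, with $\sup\emptyset=-\infty$. Suppose first that there are $\varepsilon>0$ and $z_n\to\bar z$ with $s_n=\|z_n-\bar z\|>0$ and $m(z_n)<-2\varepsilon s_n$. We may assume $(z_n-\bar z)/s_n\to d$. By Tietze's theorem, $t\mapsto-L_td-\varepsilon$ extends from the closed set $A$ to a continuous function $\kappa$ on $T$. Then (a) holds.

Since (Q) fails, along a subsequence there are $t_n\in B(x_n)$ with $G(\bar z,t_n)\ge\kappa(t_n)s_n$ and $t_n\to t$. As before, $t\in A$. Now (2) gives

$$-2\varepsilon>G(z_n,t_n)/s_n\ge\kappa(t)+L_td+o(1)=-\varepsilon+o(1),$$

which is impossible.

Consequently, the non-decreasing function

$$\theta(s)=\min\Big\{1,\ \sup_{0<\|z-\bar z\|\le s}\frac{(-m(z))^+}{\|z-\bar z\|}\Big\}$$

tends to $0$ as $s\downarrow0$. Put $\omega(s)=s^2+\int_s^{2s}\theta(u)\,du$. This function is continuous, it is $o(s)$, and $\omega(s)>s\theta(s)$ for $s>0$.

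Hence $m(z)+\omega(\|z-\bar z\|)>0$ for all $z\ne\bar z$ near $\bar z$. So $U\cap\widetilde M^{-1}(V)=\{\bar x\}$ for suitable neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$. Since $\bar x$ is not isolated, Lemma 2.3(1) shows that $\widetilde M^{-1}(V)$ is not a SNH of $\bar x$. ∎

The functions $G$ and $\widetilde G$ have the same values and the same derivatives $L_t$ at $\bar z$. In the setting of the proposition, therefore, every condition on $X$, $Y$, $B(\cdot)$, $G(\bar z,\cdot)$ and $(L_t)$ that guarantees the conclusion at $\bar z$ implies (Q).

## 5. Conclusion

Theorems 6.29 and 6.32 of [4] do not hold as printed, while Theorems 5.1, 5.7 and 6.20 hold and have proofs of a few lines. With a closed reference index set and condition (Q), the conclusion of Theorem 6.32 follows from a single subsequence argument in arbitrary normed spaces. The sharpness of (Q) is proved only in finite dimensions. As in [4], equality constraints are not treated.

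## 6. Summary of results

| Statement in [4] | Status | Reference |
|---|---|---|
| Theorems 5.1, 5.7 | proved at full strength | Theorem 3.1 |
| Theorem 6.20 | proved at full strength | Theorem 4.1 |
| Theorem 6.29 | false as printed; true for jointly tangent directions | Example 4.3, Remark 4.9 |
| Theorem 6.32 | false as printed | Examples 4.2–4.4 |
| Theorem 6.32 with (C), and (Q) in place of (3) | proved; (Q) is sharp at first order in finite dimensions | Theorem 4.6, Proposition 4.10 |
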